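# On Reaching Subjective Equilibrium in Interactive POMDPs from Truth Compatible Beliefs: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Doshi and Gmytrasiewicz's theorem on convergence to subjective equilibrium in interactive POMDPs with discrete observations. If the agents optimize and their initial beliefs are truth compatible, then on almost every path their play is eventually a subjective ϵ-equilibrium, where predictions and the truth are conditioned on the same history. The proof rests on a bounded entropy sum and on averaging two measures. It uses no martingales, densities, law of large numbers, or integration over paths. The original statement conditions predictions and the truth on different histories. We show that this literal version is false, determine exactly when it holds, and show that the time to equilibrium must in general depend on the path.

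## 1. Introduction

We study agents who learn and optimize in an infinite horizon partially observable stochastic game, modeled by interactive POMDPs (I-POMDPs) [4] with finite or countable observation sets. The main theorem of Doshi and Gmytrasiewicz [3, Proposition 3] assumes that the true law of the observations is absolutely continuous with respect to each agent's prediction. It concludes that play reaches a subjective ϵ-equilibrium: each agent responds optimally to a belief whose predictions for the entire future are accurate to within ϵ. The work in their proof is done by the merging theorem of Blackwell and Dubins [2], which they quote.

We prove the result, including the merging theorem that it needs, in two steps. (i) Suppose that a belief contains a grain of truth. The relative entropy of the truth with respect to the belief is then bounded over all finite partitions, and a history with inaccurate predictions gives a way to increase it. A nearly maximizing partition therefore leaves little probability for long histories of this kind. (ii) In general, the average of the truth and the belief contains a grain of each, so it merges with both. Absolute continuity only transfers one null set from the belief to the truth.

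The statement in [3] needs a correction. It conditions the truth on both agents' observations, but an agent's prediction on that agent's observations alone. In that form it is false, so we cannot prove it as printed. Under the original hypotheses, we prove the version that the argument in [3] supports, in which both measures are conditioned on the joint history. We also prove the version in which each agent predicts its own observations from its own history, and we give a necessary and sufficient condition for the printed version. These results hold almost surely, with a time to equilibrium that depends on ϵ and on the path.

In prior work, Blackwell and Dubins [2] derived merging from the Radon–Nikodym theorem, martingale convergence, and a dominated convergence theorem for conditional expectations. Kalai and Lehrer [6] used convergence of likelihood ratios to obtain subjective equilibrium in repeated games, and later treated players who predict only their own outcomes [7]. The closest elementary proof is that of Miller and Sanchirico [8], who turn lasting disagreement into an infinite sequence of uncorrelated bets that each side is sure to win on average. Vovk [12] proves a game-theoretic generalization by betting with Hellinger integrals, whose approximation he justifies by martingale convergence.

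The ingredients of our proof have earlier sources. Bounding prediction errors by relative entropy under a grain of truth is due to Solomonoff [10]. Hutter [5] records such bounds for a fixed lookahead and appeals to [2] for the infinite future. Barron [1] derives limit theorems from increments of relative entropy. Choosing a partition that refinement can barely improve is the device behind Szemerédi's regularity lemma; see Tao [11] for an entropy version. Stopping at the first bad history is the usual proof of a maximal inequality. Merging through a third measure occurs in [5, Lemma 3], and Pomatto, Al-Najjar and Sandroni [9, Theorem 8] relate merging under absolute continuity to merging with the components of a mixture. Both of those arguments invoke [2]. Our contribution is to combine these ideas into a short proof that replaces it.

## 2. Overview of Interactive POMDPs

We follow the framework of [3, 4] with two agents, $i$ and $j$. The proofs are the same for any finite number of agents. Agent $k$ is described by

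$$\textit{I-POMDP}_k=\langle IS_k,A,T_k,\Omega_k,O_k,R_k\rangle .$$

An interactive state in $IS_k$ lists the physical state and the other agent's observation function, history, and policy. The set of joint actions is $A=A_i\times A_j$, and $T_k$, $O_k$, $R_k$ are the transition, observation, and reward functions. The observation set $\Omega_k$ is finite or countable, as the sums over observations in [3] presuppose.

### 2.1 Bayesian Belief Update

Let $h_k^t$ be the first $t$ observations of agent $k$, and let $h^t=(h_i^t,h_j^t)$ be the joint history. An initial belief $b_k^0$ on $IS_k$ and a policy tree $\pi_k$ determine a subjective law for the play. The belief $b_k^t$ is the conditional law of the current interactive state given $h_k^t$. It is defined whenever $h_k^t$ has positive subjective probability. We write $SE(b,a,\omega)$ for one step of this update.

As in [3], an agent reads its own actions from its tree. The policies that it ascribes to the other agent may randomize.

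### 2.2 Policy Computation

With expected immediate reward $ER_k(b,a)$ and discount factor $\gamma$, the value of a belief satisfies

$$V(b)=\max_{a\in A_k}\Big\{ER_k(b,a)+\gamma\sum_{\omega\in\Omega_k}Pr(\omega\mid a,b)\,V(SE(b,a,\omega))\Big\}.$$

A policy tree belongs to $OPT(b)$ if, at every node of positive subjective probability, its action attains this maximum for the belief held there. Thus, if $\pi_k\in OPT(b_k^0)$, its subtree at any such node $h_k^t$ belongs to $OPT(b_k^t)$. We need nothing else about optimization.

### 2.3 Background: Finite Horizon Events and Pinsker's Inequality

Let $Z$ be a finite or countable set, and give the space $Z^\infty$ of *paths* its product σ-algebra. We identify a history $h\in Z^t$ with the set of paths that begin with it. Two histories are disjoint unless one is a prefix of the other. An event has *finite horizon* if, for some $n$, it is a union of histories of length $n$. The distance between probability measures is

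$$\|Q-P\|=\sup_E|Q(E)-P(E)|.$$

We use two standard facts, and include their proofs.

**Lemma 1 (Finite Horizons Suffice).** *For probability measures on $Z^\infty$, the supremum defining $\|Q-P\|$ may be restricted to finite horizon events.*

*Proof.* Consider the events $E$ for which $(P+Q)(E\triangle F)$ can be made arbitrarily small with $F$ of finite horizon. This class contains all histories and is closed under complements and finite unions. It is closed under countable unions, since these are approximated in measure by finite subunions. Hence it contains every event. Replacing $E$ by $F$ changes $Q(E)-P(E)$ by at most $(P+Q)(E\triangle F)$. □

The second fact is Pinsker's inequality for two outcomes. For $q\in[0,1]$ and $p\in(0,1)$, with $0\ln 0=0$, the bound $x(1-x)\le 1/4$ gives

$$q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=\int_p^q\frac{q-x}{x(1-x)}\,dx\ \ge\ 2(q-p)^2. \tag{1}$$

## 3. Subjective Equilibrium in I-POMDPs

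### 3.1 Truth Compatible Beliefs

In the game, let $Q$ be the true law of the infinite path of joint observations, and let $P_k$ be agent $k$'s subjective law for that path. These measures are written $proj_H\,\mu_0$ and $proj_H\,\mu_k(\cdot\mid b_k^0)$ in [3].

**Definition 1 (Absolute Continuity and Grain of Truth).** *We write $Q\ll P$ if every $P$-null event is $Q$-null. We say that $P$ contains a grain of $Q$ if, for some $w>0$, we have $P(E)\ge wQ(E)$ for all events $E$.*

**Condition 1 (Absolute Continuity Condition (ACC)).** *$Q\ll P_k$ for $k=i,j$.*

There are only countably many histories, so $Q$-almost every path has $Q(h^t)>0$ for all $t$. Under ACC, such a path also has $P_k(h_k^t)\ge P_k(h^t)>0$. All beliefs and conditional laws below are therefore defined almost surely.

### 3.2 Merging of Opinions

We first assume a grain of truth, and then show that this special case implies the general one.

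**Lemma 2 (Merging with a Grain of Truth).** *Let $Z$ be finite or countable, and let $P,Q$ be probability measures on $Z^\infty$ with $P\ge wQ$ for some $w>0$. Then $\|Q(\cdot\mid h^t)-P(\cdot\mid h^t)\|\to0$ with $Q$-probability 1.*

*Proof.* For a partition $\Pi$ of $Z^\infty$ into finitely many finite horizon events, put

$$D(\Pi)=\sum_{C\in\Pi,\ Q(C)>0}Q(C)\ln\frac{Q(C)}{P(C)}\ \le\ \ln\frac1w .$$

*Cutting* a cell $C$ by a finite horizon event $E$ replaces it with $C\cap E$ and $C\setminus E$. If $Q(C)=0$, this leaves $D$ unchanged. Otherwise, with $q=Q(E\mid C)$ and $p=P(E\mid C)$, it increases $D$ by

$$Q(C)\Big[q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\Big]\ \ge\ 2\,Q(C)\,(q-p)^2, \tag{2}$$

by (1). (If $p$ is 0 or 1, then $q=p$ and the increase is zero.) In particular, no cut decreases $D$.

Fix $\epsilon,\delta>0$. Call a history $h$ *bad* if $Q(h)>0$ and $\|Q(\cdot\mid h)-P(\cdot\mid h)\|>\epsilon$. Choose $\Pi$ with $D(\Pi)\ge\sup D-\delta$, and choose $n$ so that its cells are unions of histories of length $n$.

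Let $B$ be a finite set of disjoint bad histories of length at least $n$. Each lies inside a cell of $\Pi$, so successive cuts make each of them a cell. Now cut each $h\in B$ by a finite horizon event on which $Q(\cdot\mid h)$ and $P(\cdot\mid h)$ differ by more than $\epsilon$; Lemma 1 supplies one. The total increase in $D$ is at most $\delta$, so (2) gives

$$2\epsilon^2\sum_{h\in B}Q(h)\le\delta. \tag{3}$$

Since (3) holds for every finite $B$, it also holds for countable $B$.

A path with infinitely many bad prefixes has a shortest one of length at least $n$. Distinct shortest prefixes are disjoint, so by (3) these paths have $Q$-probability at most $\delta/(2\epsilon^2)$. As $\delta$ is arbitrary, their probability is zero. Taking $\epsilon=1,\frac12,\frac13,\ldots$ completes the proof. □

**Proposition 1 (Merging; the Discrete Case of Blackwell and Dubins [2]).** *Let $Z$ be finite or countable, and let $Q\ll P$ be probability measures on $Z^\infty$. Then $\|Q(\cdot\mid h^t)-P(\cdot\mid h^t)\|\to0$ with $Q$-probability 1.*

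*Proof.* The average $\bar P=(P+Q)/2$ contains a grain of both $Q$ and $P$. By Lemma 2,

$$\|Q(\cdot\mid h^t)-\bar P(\cdot\mid h^t)\|\to0\quad Q\text{-a.s.},\qquad \|P(\cdot\mid h^t)-\bar P(\cdot\mid h^t)\|\to0\quad P\text{-a.s.}$$

Since $Q\ll P$, the second limit also holds $Q$-almost surely. Apply the triangle inequality. □

### 3.3 Subjective Equilibrium

It remains to express Proposition 1 in the language of the game. Let $proj_t$ give the law of the joint observations after time $t$, and let $proj_{k,t}$ give the law of agent $k$'s observations after time $t$.[^1] We distinguish three prediction errors:

$$\begin{aligned}
d_k^{\rm joint}(t)&=\|proj_t\,Q(\cdot\mid h^t)-proj_t\,P_k(\cdot\mid h^t)\|,\\
d_k^{\rm private}(t)&=\|proj_{k,t}\,Q(\cdot\mid h_k^t)-proj_{k,t}\,P_k(\cdot\mid h_k^t)\|,\\
d_k^{\rm mixed}(t)&=\|proj_t\,Q(\cdot\mid h^t)-proj_t\,P_k(\cdot\mid h_k^t)\|.
\end{aligned}$$

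The joint error is the one controlled by applying [2] to joint paths, as is done in [3]. The private error concerns what the agent itself sees, in the spirit of [7]. The mixed error is the one printed in [3]. We also define the *information gap*

$$g_k(t)=\|proj_t\,P_k(\cdot\mid h^t)-proj_t\,P_k(\cdot\mid h_k^t)\|,$$

which measures how much agent $k$ would revise its prediction if shown the other agent's observations.

**Proposition 2 (Predictive Convergence in I-POMDPs).** *Suppose that the observation sets are finite or countable and ACC holds. Then with $Q$-probability 1, for $k=i,j$,*

$$d_k^{\rm joint}(t)\to0,\qquad d_k^{\rm private}(t)\to0,\qquad d_k^{\rm mixed}(t)-g_k(t)\to0 .$$

*Proof.* Projection does not increase distance, so the first limit follows from Proposition 1 with $Z=\Omega_i\times\Omega_j$. Absolute continuity passes to the marginal laws of agent $k$'s observations, so the second follows with $Z=\Omega_k$. The third follows from the triangle inequality $|d_k^{\rm mixed}(t)-g_k(t)|\le d_k^{\rm joint}(t)$. □

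**Definition 2 (Subjective ϵ-Equilibrium).** *At time $t$ on a given path, a pair $[\pi_i^*,\pi_j^*]$ is a subjective ϵ-equilibrium in the joint, private, or mixed sense if, for $k=i,j$:*

1. *$\pi_k^*\in OPT(b_k^t)$;*
2. *the corresponding prediction error of agent $k$ at time $t$ is at most $\epsilon$.*

We can now state the main result.

**Proposition 3 (Convergence to Subjective Equilibrium in I-POMDPs).** *Suppose that the observation sets are finite or countable, that the agents follow $\pi_k\in OPT(b_k^0)$ for $k=i,j$, and that ACC holds. On $Q$-almost every path, and hence on every path of positive probability, the following hold.*

*(a) For every $\epsilon>0$ there is a finite $T$, depending on $\epsilon$ and the path, such that at every $t\ge T$, every pair with $\pi_k^*\in OPT(b_k^t)$ is a subjective ϵ-equilibrium in both the joint and the private sense. The continuations of $\pi_i$ and $\pi_j$ form such a pair.*

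*(b) The same conclusion holds in the mixed sense if and only if $g_k(t)\to0$ for $k=i,j$.*

*Proof.* Take a path on which all beliefs are defined and the limits of Proposition 2 hold. By Section 2.2, the continuation of $\pi_k$ at time $t$ belongs to $OPT(b_k^t)$. The joint and private errors of both agents tend to zero, so all four are at most $\epsilon$ from some time on. This proves (a). The conclusion in the mixed sense says precisely that both mixed errors tend to zero. By Proposition 2, this happens if and only if both information gaps do. □

The errors in (a) vanish as $t\to\infty$, which is the sense in which subjective equilibrium is attained in the limit. Suppose also that each agent's history determines the joint history under that agent's subjective law, as with observations known to be public. Then $g_k(t)=0$, and the conclusion holds in the mixed sense too.

## 4. Limitations

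Proposition 3 qualifies the mixed version and lets $T$ depend on the path. One example shows that both qualifications are necessary.

**Proposition 4 (Failure of the Literal Statement).** *There is a game with finite state, action, and observation sets, optimal policies, and beliefs containing a grain of truth, in which:*

*(a) almost surely, $d_i^{\rm mixed}(t)\ge\frac12$ for all $t$;*

*(b) for each $t\ge1$, all three errors of agent $j$ exceed $\frac12$ with positive probability.*

*Proof.* The physical state is 0 or 1 and never changes. Each agent has one action and zero rewards, so its only policy is optimal. Agent $i$ always receives the same signal. Agent $j$ sees independent fair coin tosses in state 0, and only tails in state 1. Both agents know these rules and assign probability $\frac12$ to each state. The true state is 0, so $P_i=P_j\ge Q/2$.

Let $E_t$ be the event that $j$ sees only tails after time $t$. Its $Q$-probability is zero given any history of positive probability. Agent $i$ learns nothing, so $P_i(E_t\mid h_i^t)=\frac12$. This proves (a).

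With $Q$-probability $2^{-t}$, the first $t$ tosses are tails. In that case

$$P_j(E_t\mid h^t)=P_j(E_t\mid h_j^t)=\frac1{1+2^{-t}}>\frac12,$$

which proves (b). □

In this example $Q(E_t\mid h_i^t)=0$ as well. Conditioning both measures on the private history while still predicting the *joint* future therefore does not repair the statement.

By (b), a time depending on $\epsilon$ alone cannot in general work with probability 1. However, the least $T$ in Proposition 3(a) is almost surely finite. For every $\eta>0$, some deterministic time therefore works with probability at least $1-\eta$.

Our proof of merging is for discrete observations. This is the setting of [3], although the theorem in [2] covers more general spaces. The separate results of [3] on convergence of posteriors over models and on computability are neither used nor reproved here.

## 5. Discussion

We have shown that optimizing agents with discrete observations and truth compatible beliefs almost surely reach subjective ϵ-equilibrium in the joint and private senses. In the mixed sense, they do so for every ϵ exactly when the other agent's past observations cease to affect their predictions.

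The simplification lies in the merging step. The classical proof constructs a density and establishes almost sure convergence of its conditional expectations. The betting proofs construct an infinite sequence of bets and analyze their long-run returns. Our proof chooses one finite partition and makes finitely many cuts, and its only measure-theoretic inputs are countable additivity and Lemma 1. The entropy bound that permits this can fail under ACC alone, but it is at most $\ln2$ once each measure is compared with the average of the two. Thus, although a grain of truth is a stronger assumption than ACC, it is the only case that requires an estimate.

[^1]: In [3] the future includes the observation at time $t$. All our statements and proofs hold with either convention.
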